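\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Val}{\operatorname{Val}}

\title{The Value of Conversation in Contextual Bandits:\\ Algorithm and Nearly Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conversational bandit agent may ask the user about key-terms, each of which averages many arms. The benefit of these questions is usually judged by comparing the regret upper bounds of two algorithms. We ask how much Bayes regret conversation can save when the \emph{best} agent with conversation is compared with the \emph{best} agent without it, on the same instance. For Gaussian preferences in any dimension and a fixed catalog of polynomial size, the largest possible saving from $b$ questions in $T$ rounds is $b^{1/3}T^{2/3}$, up to logarithmic factors. In particular, one question can be worth about $T^{2/3}$, and no more. The upper bound comes from an algorithm, ArmSim, that runs any conversational agent while asking only about single arms. It loses at most $\varepsilon$ per round and spends $\tilde O(1/\varepsilon^2)$ arm questions per key-term question, however many arms a key-term covers and however long the interaction lasts.
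\end{abstract}

\section{Introduction}

Contextual bandit algorithms learn a user's preference from the rewards of recommended items~\cite{abbasi,li}. With many features, this takes many rounds. Zhang, Xie, Li and Lui~\cite{conucb} proposed to let the agent also ask occasional questions about \emph{key-terms}. A key-term such as ``jazz'' is linked to many arms, and its expected feedback is a weighted average of their expected rewards. A function $b(t)$ limits the number of questions up to round $t$.

They support this proposal in two ways. Their algorithm ConUCB comes with a smaller regret upper bound than LinUCB. In experiments it also beats a baseline, Arm-Con, that spends the same budget on questions about single arms, and they attribute this to the breadth of a key-term. Both comparisons concern particular algorithms, and they leave two questions about the model itself: \emph{(1) how much regret can $b$ questions save over the best agent that asks none? (2) how many arm questions is a key-term question worth?}

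One might expect the answer to (1) to be $\sqrt{bT}$, since $b$ questions reveal at most $b$ directions of the preference vector, and learning $b$ directions costs about $\sqrt{bT}$ on a finite catalog. One might also expect no sublinear bound at all, since a precise answer could change what every later reward teaches the agent. We show that for Gaussian preferences the answer is $\tilde\Theta(b^{1/3}T^{2/3})$.

The upper bound goes through question (2). The obvious way to replace a key-term is to average the answers on sampled arms. This needs about $1/\tilde\sigma^2$ samples when key-term feedback has noise level $\tilde\sigma$. Our algorithm makes no attempt to estimate the key-term's feedback. It \emph{invents} the feedback, and asks about arms only to keep the invented user close to the real one. The main difficulty is that all $T$ rewards must then be converted to agree with the invented answers, while the number of questions has to stay proportional to $b$.

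The paper makes the following contributions.
\begin{itemize}
\item We design ArmSim. For every $Q>0$, it replaces $b(t)$ key-term questions by $Q\,b(t)$ arm questions and adds $\tilde O(T/\sqrt Q)$ to the regret. The bound does not involve the dimension or the key-term graph, and it is logarithmic in $1/\tilde\sigma$ (Section~\ref{sec:alg}).
\item We deduce that on a fixed catalog, $b$ questions never save more than $\tilde O(b^{1/3}T^{2/3})$ (Section~\ref{sec:upper}).
\item We construct instances on which they save $\tilde\Omega(b^{1/3}T^{2/3})$ (Section~\ref{sec:lower}).
\item We show that the rate $1/\sqrt Q$ cannot be improved polynomially, and that the upper bounds fail for general priors (Section~\ref{sec:disc}).
\end{itemize}

\section{Problem Formulation}

We use the model of~\cite{conucb} with a Gaussian prior, under which ridge estimates are posterior means.

\subsection{Contextual Bandit}

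The catalog $\cA$ has $N\ge2$ arms. Arm $a$ has a known vector $x_a\in\mathbb R^d$ with $\|x_a\|_2\le1$, and its mean reward is
\[
\mu_a=\mu_a^0+x_a^\top\theta_*,\qquad \theta_*\sim\cN(0,I).
\]
The known baseline $\mu_a^0$ is the arm's average over users. The dimension $d$ is arbitrary, so this covers every Gaussian prior on $(\mu_a)$ with variances at most one.

In round $t$ the agent sees a menu $\cA_t\subseteq\cA$, recommends $a_t\in\cA_t$, and observes $\mu_{a_t}$ plus independent $\cN(0,\sigma^2)$ noise, where $0<\sigma\le1$. The menus are fixed in advance but need not be known. The Bayes regret of an agent $\pi$ is
\[
R_\pi(T)=\E\sum_{t=1}^T\Big(\max_{a\in\cA_t}\mu_a-\mu_{a_t}\Big).
\]

\subsection{The Value of Conversation}

A bipartite graph with weights $w_{a,k}\ge0$, $\sum_kw_{a,k}=1$, links arms to key-terms. Before recommending, an agent may ask questions. We consider two kinds.
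\begin{itemize}
\item A \emph{key-term question} on $k$ returns $\sum_aw_{a,k}\mu_a/\sum_aw_{a,k}$ plus independent $\cN(0,\tilde\sigma^2)$ noise, where $\tilde\sigma>0$.
\item An \emph{arm question} on $a\in\cA$ returns $\mu_a$ plus independent $\cN(0,\sigma^2)$ noise.
\end{itemize}
Questions incur no regret. We subtract the known baselines from all observations, so a key-term question measures $\tilde x_k^\top\theta_*$ for a known vector with $\|\tilde x_k\|_2\le1$. Our upper bounds use nothing else about key-terms. They therefore also cover the arbitrary unit-norm key-term vectors of~\cite{clisk}.

An agent has \emph{frequency} $b(\cdot)$ if, for all $t$, it asks at most $b(t)$ questions in the first $t$ rounds. Write
\[
b=b(T)\ge1,\qquad \ell=\log(e+\tilde\sigma^{-2}).
\]
The \emph{value of conversation} on an instance is
\[
\Val=\inf_{\pi\text{ asks no questions}}R_\pi(T)\;-\inf_{\pi\text{ asks key-terms with frequency }b(\cdot)}R_\pi(T).
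\]

\section{Algorithm \& Theoretical Analysis}\label{sec:alg}

We describe the algorithm first and then state its guarantees. All proofs are in the Appendix.

\subsection{ArmSim Algorithm}

ArmSim runs a key-term agent $\pi$ as a black box. A \emph{request} of $\pi$ is a key-term question or a recommendation. ArmSim maintains two Gaussian beliefs.
\begin{itemize}
\item The \emph{real} belief $\cN(\theta,M^{-1})$ is the posterior of $\theta_*$. Here $M=I+\sigma^{-2}\sum x_ax_a^\top$, summed over all recommendations and arm questions so far.
\item The \emph{simulated} belief $\cN(\tilde\theta,\tilde M^{-1})$ is updated with simulated answers on the same arms and on the key-terms requested by $\pi$. Thus $\tilde M=M+\tilde\sigma^{-2}\sum\tilde x_k\tilde x_k^\top$.
\end{itemize}
Both start at $\cN(0,I)$. We measure the simulated agent's extra knowledge by
\[
E=M^{-1}-\tilde M^{-1}\succeq0,\qquad \Phi=\log\det\tilde M-\log\det M\ge0 .
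\]
The aim is to keep $x_a^\top(\tilde\theta-\theta)$ small for every arm.

\medskip\noindent\textbf{Answer conversion.}
The first lemma turns real answers into simulated ones. Its second inequality charges the resulting discrepancy to a decrease of $\Phi$. Only key-term requests increase $\Phi$, so the total charge does not grow with the number of rounds.

\begin{lem}\label{lem:convert}
Fix two beliefs with $M\preceq\tilde M$ and a finite list of arms. Let $E^\circ,\Phi^\circ$ be the values of $E,\Phi$ after both beliefs observe these arms. There is an affine map $y\mapsto\tilde y$ with the following properties when the answers $y$ follow the predictive law of the real belief. First, $\tilde y$ follows the predictive law of the simulated belief. Second, after the beliefs are updated with $y$ and $\tilde y$ respectively, the increment of $\tilde\theta-\theta$ is $\cN(0,D^\circ)$, where
\[
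D^\circ\preceq2(E+E^\circ),\qquad \tr(MD^\circ)\le\Phi-\Phi^\circ .
\]
\end{lem}

\noindent\textbf{Question selection.}
ArmSim assigns nondecreasing masses $\nu_a$ to the arms, starting from zero and favoring arms on which the two beliefs have accumulated more discrepancy. A \emph{covering routine} rounds these masses to whole questions. It keeps a matrix $G$, initially $I$. To raise $\nu_a$, it splits the increase into pieces $\eta\le1/4$ and treats each piece as follows:
\begin{quote}
While $x_a^\top G^{-2}x_a>4$, list $a$ as a question and add $x_ax_a^\top$ to $G$. Then subtract $\eta\,x_ax_a^\top$ from $G$.
\end{quote}

\begin{lem}\label{lem:cover}
At all times the covering routine has listed at most $24\sum_a\nu_a$ questions, and
$I+\sum_{\text{\rm listed}}x_ax_a^\top\succeq\sum_a\nu_ax_ax_a^\top$.
\end{lem}

Algorithm 1 combines the two routines. A subscript $n$ denotes a value after the $n$-th request has been handled.

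\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: ArmSim}$(\pi,\lambda)$.\quad Start with $q_0(a)=0$ and $p_0(a)=1/N$.

For each request $n=1,2,\dots$ of $\pi$, let $j_n$ be the number of key-term questions among the first $n$ requests, and do the following.
\begin{enumerate}
\item \emph{Cover.} For every $a$, use the covering routine to raise $\nu_a$ to $\max\{\nu_a,\lambda\ell j_np_{n-1}(a)\}$.
\item \emph{Repair.} Compute $M,\tilde M$ as they will be after the request and the newly listed questions. While some arm has $x_a^\top Ex_a>1/(8\lambda)$, list it and update these matrices.
\item \emph{Act.} Ask the newly listed questions. If the request is a recommendation, make it. Convert all these observations together by Lemma~\ref{lem:convert}, and update both beliefs.
\item \emph{Invent.} If the request is a key-term, draw its answer from the predictive law of the simulated belief, using fresh randomness, and update that belief.
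\item \emph{Reply.} Give $\pi$ the simulated answer to its own request.
\item \emph{Reweight.} Let $D_n$ be the conditional covariance of the increment of $\tilde\theta-\theta$ in steps 3--4. Set $q_n(a)=q_{n-1}(a)+x_a^\top D_nx_a$ and $p_n(a)\propto e^{\lambda q_n(a)}$.
\end{enumerate}
\end{minipage}}
\end{center}

Steps 1 and 2 need no new answers, because Gaussian covariances do not depend on observed values.

\subsection{Upper Bound on the Value of Conversation}\label{sec:upper}

\begin{lem}\label{lem:main}
For every $\lambda>0$ and every $n$, on every run, ArmSim asks at most $424\lambda\ell j_n$ questions during the first $n$ requests, and
$q_n(a)\le16\lambda^{-1}\log(eNb)$ for all $a$.
\end{lem}

This gives an answer to question (2).

\begin{thm}\label{thm:exchange}
Let $\pi$ be any agent that asks key-term questions with frequency $b(\cdot)$, and let $Q>0$. With $\lambda=Q/(424\ell)$, ArmSim asks only arm questions, has frequency $Q\,b(\cdot)$, and satisfies
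\[
R_{\rm ArmSim}(T)\le R_\pi(T)+117\sum_{t=1}^T\sqrt{\frac{\ell\,\log(eNb)\,\log|\cA_t|}{Q}} .
\]
\end{thm}

When every arm is always available, an arm question can be replaced by a recommendation. Balancing the two costs gives the upper bound for question (1).

\begin{thm}\label{thm:upper}
Suppose that $\cA_t=\cA$ for all $t$ and $|\mu_a^0|\le\sqrt{\log N}$ for all $a$. Then, for every dimension, key-term graph and frequency function,
\[
\Val\le122\,\big(\ell\log(eNb)\big)^{1/3}\sqrt{\log N}\;\,b^{1/3}T^{2/3}.
\]
\end{thm}

Suppose $N$ and $1/\tilde\sigma$ are polynomial in $T$. Then the schedule $b(t)=5\lfloor\log t\rfloor$ of~\cite{conucb} saves at most $\tilde O(T^{2/3})$, and saving a constant per round requires $b=\tilde\Omega(T)$. These are statements about optimal agents and growth rates. They do not conflict with the empirical gains of ConUCB over specific baselines.

\section{Lower Bound on the Value of Conversation}\label{sec:lower}

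\begin{thm}\label{thm:lower}
Let $T$ be sufficiently large, let $1\le b\le T/\log^{10}T$ be an integer, and let $b(t)=\min\{t,b\}$. There is an instance satisfying the hypotheses of Theorem~\ref{thm:upper}, with $N\le T^2$ and $\tilde\sigma=1/T$, on which
\[
\Val\ge\frac{b^{1/3}T^{2/3}}{3\log^5T}.
\]
\end{thm}

An agent need not use its whole budget. Hence, for all $1\le b\le T$, the supremum of $\Val$ over such instances is $\tilde\Theta(b^{1/3}T^{2/3})$.

\medskip\noindent\textbf{Idea.}
There are $b$ categories. A category can be searched cheaply, but only after a large investment that reveals nothing by itself. Each category has a hidden offset of order $\Delta$, and the investment pays off only if the offset is unusually high. Finding such a category is worth about $\Delta T$. One key-term question reveals an offset, whereas learning it from rewards costs about $\Delta^{-2}$. Setting $b\Delta^{-2}=\Delta T$ gives the rate.

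\medskip\noindent\textbf{Construction.}
Let $\Psi$ be the upper tail of the standard normal law. Put
\[
L=\log T,\qquad h=\lfloor T/4\rfloor,\qquad \Delta=\frac{(b/T)^{1/3}}{L},\qquad \Psi(\beta)=\frac1T,\qquad\Psi(s)=\frac1{bL^2}.
\]
Fix unit vectors $\alpha_1,\dots,\alpha_{2h}\in\mathbb R^h$, any $h$ of which are linearly independent. The coordinates of $\theta_*$ are $\omega_i\in\mathbb R$, $g_i\in\mathbb R^h$ and $z_i\in\mathbb R^h$ for $i=1,\dots,b$. Write $y_{ij}=\Delta\omega_i+g_{ij}$. There are three types of arms.
\begin{itemize}
\item One \emph{safe} arm has mean $0$.
\item Category $i$ has $h$ \emph{risky} arms, with means $\mu_{ij}=-\beta+y_{ij}$. They are linked to key-term $i$ with weight one.
\item Category $i$ has $2h$ \emph{probes}. Probe $k$ has mean $-c+\delta\alpha_k^\top z_i+\delta^2y_{i,k-h}$, where the last term is absent for $k\le h$.
\end{itemize}
The safe arm and the probes are linked to one further key-term. The noise levels are $\sigma=\delta^3$ and $\tilde\sigma=2/T$. The proof chooses the probe cost $c\in(0,1)$ and then a sufficiently small $\delta>0$. Finally, all rewards and answers are halved, which gives the normalization in the theorem.

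\section{Discussion}\label{sec:disc}

\noindent\textbf{The rate in Theorem~\ref{thm:exchange}.}
Suppose some reduction achieved excess regret $\tilde O(TQ^{-\gamma})$ with $\gamma>1/2$. For $b=1$, the proof of Theorem~\ref{thm:upper} would give $\Val=\tilde O(T^{1/(1+\gamma)})$. This contradicts Theorem~\ref{thm:lower}.

\medskip\noindent\textbf{General priors.}
Let $N=2^k\in[T^2,2T^2]$, let the $x_a$ be the standard basis vectors, and let $\theta_*$ be one of them chosen uniformly. Use one key-term for each value of each binary digit of $a$, with equal weights and $\tilde\sigma=N^{-2}$. Then $k$ questions identify the good arm with probability $1-o(1)$. An agent without conversation ever pulls it with probability at most $T/N$. So $O(\log T)$ questions save $(1-o(1))T$, and some assumption on the prior is necessary.

\medskip\noindent\textbf{What is not proved.}
The logarithmic factors in Theorems~\ref{thm:upper} and~\ref{thm:lower} do not match. Also, the upper bounds are uniform over $\sigma\in(0,1]$, but the lower bound takes the reward noise very small. We do not know whether the exponent $2/3$ is attained with $\sigma=1$.

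\section{Related Work}

We know of no earlier result that determines the largest gap between the optimal Bayes regrets with and without conversation. Three lines of work are close.

\medskip\noindent\textbf{Conversational bandits and free observations.}
Arm questions go back to Christakopoulou et al.~\cite{christ}, and the key-term model is due to Zhang et al.~\cite{conucb}. Wang et al.~\cite{wang} and Liu et al.~\cite{clisk} obtain better regret bounds by assuming that the key-terms span the feature space, or can be perturbed to do so. Liu et al.\ also give an $\Omega(\sqrt{dT})$ lower bound. Zuo et al.~\cite{zuo} reduce the dependence on the number of items under a different feedback model. Degenne et al.~\cite{degenne} and Hou et al.~\cite{hou} study the regret saved by free observations of single arms in unstructured bandits. The bounds in these works grow polynomially with the dimension or with the number of arms or key-terms. Theorem~\ref{thm:upper} bounds a \emph{difference} of regrets, and it remains sublinear when $d\gg T$ and both regrets are linear.

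\medskip\noindent\textbf{Averages versus point evaluations.}
Zhang, Tsuchida and Ong~\cite{gpoo} study Gaussian process bandits with averaged feedback. Addario-Berry and Maillard~\cite[Section 4]{crem} replace queries at internal nodes of a Gaussian tree by averages over leaves. Information-based complexity compares linear functionals with function values for approximating a function~\cite{nw,ku}. Theorem~\ref{thm:exchange} is a comparison of this kind for cumulative regret, where adaptive measurements are interleaved with arbitrarily many rewards.

\medskip\noindent\textbf{Techniques.}
Driving two Gaussian processes with the same innovations is a standard coupling in adapted optimal transport~\cite{gw}. Lemma~\ref{lem:cover} adapts the barrier method of Batson, Spielman and Srivastava~\cite{bss}, which Cohen, Musco and Pachocki~\cite{cmp} used online. The reweighting step is multiplicative weights~\cite{ahk}. In the lower bound, the probes form a real-valued ramp secret-sharing scheme~\cite{shamir,bm}. They create increasing returns to information in the spirit of Radner and Stiglitz~\cite{rs}, and we calibrate them against a safe arm as for the Gittins index~\cite{gittins}.

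\section{Conclusion}

For Gaussian preferences on a fixed catalog, $b$ questions can save $\tilde\Theta(b^{1/3}T^{2/3})$ regret over $T$ rounds, and no more. On arbitrary menus, each key-term question can be traded for $\tilde O(1/\varepsilon^2)$ arm questions at a loss of $\varepsilon$ per round, whatever the breadth of the key-term.

\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:convert}:}
\begin{proof}
Write $C=M^{-1}$ and $\tilde C=\tilde M^{-1}$. Divide all answers by $\sigma$, and let $H$ have the rows $x_a^\top/\sigma$ for the listed arms. The two predictive laws are $\cN(H\theta,S)$ and $\cN(H\tilde\theta,\tilde S)$, where
\[
S=I+HCH^\top\succeq\tilde S=I+H\tilde CH^\top .
\]
Choose an invertible $B$ with $B\tilde SB^\top=I$ and $BSB^\top=\operatorname{diag}(c_i^{-2})$, where $0<c_i\le1$. Put $s_i=\sqrt{1-c_i^2}$, and let $h_i^\top$ be the $i$-th row of $BH$. The variables $\xi_i=c_i\,[B(y-H\theta)]_i$ are independent standard normals. Define
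\[
\tilde y=H\tilde\theta+B^{-1}\xi .
\]
This has the required law. With $f_i=c_iCh_i$ and $g_i=\tilde Ch_i$, Gaussian conditioning shows that $\theta$ moves by $\sum_i\xi_if_i$, that $\tilde\theta$ moves by $\sum_i\xi_ig_i$, and that
\[
E^\circ=E-\sum_if_if_i^\top+\sum_ig_ig_i^\top,\qquad
\Phi-\Phi^\circ=\log\frac{\det S}{\det\tilde S}=2\sum_i\log\frac1{c_i}.
\]

We have $h_i^\top Eh_j=0$ for $i\ne j$, and $h_i^\top Eh_i=s_i^2/c_i^2$. Let $z_i=(c_i/s_i)Eh_i$ if $s_i>0$. If $s_i=0$, then $Eh_i=0$ and we let $z_i=0$. The vectors $(c_i/s_i)E^{1/2}h_i$ with $s_i>0$ are orthonormal, so $\sum_iz_iz_i^\top\preceq E$.

Now $f_i=c_ig_i+s_iz_i$. Define $z_i'=c_iz_i-s_ig_i$. The pair $(f_i,z_i')$ is a rotation of $(g_i,z_i)$, so $f_if_i^\top+z_i'z_i'^\top=g_ig_i^\top+z_iz_i^\top$. Hence
\[
E^\circ=E-\sum_iz_iz_i^\top+\sum_iz_i'z_i'^\top\succeq\sum_iz_i'z_i'^\top .
\]
Direct substitution gives $f_i-g_i=\frac{s_i}{1+c_i}(z_i+z_i')$. Therefore
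\[
D^\circ=\sum_i\frac{1-c_i}{1+c_i}\,(z_i+z_i')(z_i+z_i')^\top\preceq2(E+E^\circ).
\]
Both $E$ and $E^\circ$ are at most $M^{-1}$, so $z_i^\top Mz_i\le1$ and $z_i'^\top Mz_i'\le1$. Also $\frac{1-c}{1+c}=\tanh(\frac12\log\frac1c)\le\frac12\log\frac1c$. Thus $\tr(MD^\circ)\le2\sum_i\log(1/c_i)=\Phi-\Phi^\circ$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:cover}:}
\begin{proof}
By construction $G=I+\sum_{\rm listed}x_ax_a^\top-\sum_a\nu_ax_ax_a^\top$. Suppose $G\succ0$, and let $r=x_a^\top G^{-2}x_a$. Since $\|x_a\|\le1$, we have $x_a^\top G^{-1}x_a\le\sqrt r$. We apply the Sherman--Morrison formula to each operation.

Listing $a$ happens when $r>4$, and it lowers $\tr G^{-1}$ by at least $r/(1+\sqrt r)\ge4/3$. Subtraction happens when $r\le4$. Then $\eta\,x_a^\top G^{-1}x_a\le1/2$, so $G$ stays positive definite and $\tr G^{-1}$ rises by at most $8\eta$. Positivity of $G$ is the claimed matrix inequality.

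After $m$ listings, $G$ is at most $I$ plus a matrix of rank at most $m$, so $\tr G^{-1}\ge d-m$. Hence
\[
d-m\le d+8\sum_a\nu_a-\tfrac43m,
\]
which gives $m\le24\sum_a\nu_a$. In particular, every loop terminates.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:main}:}
\begin{proof}
\emph{Repair questions.} Adding a key-term to $\tilde M$ raises $\Phi$ by at most $\log(1+\tilde\sigma^{-2})\le\ell$. Adding arm $a$ to both matrices lowers $\Phi$ by
\[
\log\frac{\sigma^2+x_a^\top M^{-1}x_a}{\sigma^2+x_a^\top\tilde M^{-1}x_a}\ge\frac{x_a^\top Ex_a}{\sigma^2+x_a^\top M^{-1}x_a}\ge\frac{x_a^\top Ex_a}2 .
\]
So each repair lowers $\Phi$ by at least $1/(16\lambda)$. Since $\Phi\ge0$, there are at most $16\lambda\ell j_n$ repairs. When step 2 ends, $x_a^\top E_nx_a\le1/(8\lambda)$ for all $a$.

\emph{One request.} Let $E^\circ,\Phi^\circ$ be the values after step 3 of request $n$. Step 4 moves $\tilde\theta$ by an independent $\cN(0,vv^\top)$ vector, where $v=0$ for a recommendation. Here $E_n=E^\circ+vv^\top$ and $vv^\top\preceq M_{n-1}^{-1}$. Thus $D_n=D^\circ+vv^\top\preceq2(E_{n-1}+E_n)$. Define
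\[
u_n=(\Phi_{n-1}-\Phi^\circ)/\ell+(j_n-j_{n-1}).
\]
The total decrease of $\Phi$ is at most its total increase. Together with Lemma~\ref{lem:convert}, this gives
\begin{equation}\label{eq:step}
\lambda\,x_a^\top D_nx_a\le\tfrac12,\qquad\tr(M_{n-1}D_n)\le\ell u_n,\qquad\sum_{i\le n}u_i\le2j_n .
\end{equation}
While $j_n=0$, no questions are asked and $D_n=0$. We omit these requests from the sums below.

\emph{Weights.} Let $Z_n=\sum_ae^{\lambda q_n(a)}$ and $\gamma_n=Z_n/Z_{n-1}-1\ge0$. The first inequality in~\eqref{eq:step} implies
\[
p_n(a)\le2p_{n-1}(a),\qquad\gamma_n\le2\lambda\sum_ap_{n-1}(a)\,x_a^\top D_nx_a\le1 .
\]
Suppose $j_{n-1}\ge1$, so that $j_n\le2j_{n-1}$. Lemma~\ref{lem:cover} and $\sigma\le1$ give
\[
M_{n-1}\succeq\lambda\ell j_{n-1}\sum_ap_{n-2}(a)x_ax_a^\top\succeq\frac{\lambda\ell j_n}4\sum_ap_{n-1}(a)x_ax_a^\top .
\]
Combining this with~\eqref{eq:step},
\begin{equation}\label{eq:gamma}
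\gamma_n\le8u_n/j_n .
\end{equation}
This also holds at the first key-term request, where $u_n\ge1=j_n$. Summation by parts and the last inequality in~\eqref{eq:step} give $\sum_iu_i/j_i\le2\sum_{j\le b}1/j\le2\log(eb)$. Hence
\[
\lambda q_n(a)\le\log Z_n\le\log N+16\log(eb)\le16\log(eNb).
\]

\emph{Covering questions.} After request $n$ we have $\nu_a=\lambda\ell\max_{i\le n}j_ip_{i-1}(a)$. This maximum is at most the sum of the positive parts of the successive increments
\[
(j_i-j_{i-1})\,p_{i-1}(a)+j_{i-1}\big(p_{i-1}(a)-p_{i-2}(a)\big).
\]
The unnormalized weights only increase, so $\sum_a(p_i(a)-p_{i-1}(a))_+\le\gamma_i$. By~\eqref{eq:gamma} and~\eqref{eq:step},
\[
\sum_a\nu_a\le\lambda\ell\Big(j_n+\sum_{i<n}j_i\gamma_i\Big)\le17\lambda\ell j_n .
\]
By Lemma~\ref{lem:cover}, the total number of questions is at most $(24\cdot17+16)\lambda\ell j_n=424\lambda\ell j_n$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:exchange}:}
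\begin{proof}
The questions for a request are asked in the round of that request, so the frequency bound follows from Lemma~\ref{lem:main}.

The arms listed at request $n$ depend only on the first $n$ requests. Consider a reference experiment in which a user drawn from $\cN(0,I)$ answers all requests and listed questions according to the model, and $\pi$ sees only the answers to its own requests. There $\pi$ behaves exactly as when it runs alone, and the posterior given all answers is computed by the updates of the simulated belief. By Lemma~\ref{lem:convert}, step 4 and induction on $n$, the simulated history in ArmSim has the same law as the history in this experiment.

Let $\mathcal F_n$ be generated by the random seed of $\pi$ and everything ArmSim has observed or drawn through request $n$. Let $\tau$ be the number of requests before the recommendation of round $t$. Then $\tau$ is a bounded stopping time, and $a_t$ is $\mathcal F_\tau$-measurable. The expected reward of $\pi$ in round $t$ is $\E[\mu^0_{a_t}+x_{a_t}^\top\tilde\theta_\tau]$, and that of ArmSim is $\E[\mu^0_{a_t}+x_{a_t}^\top\theta_\tau]$. The difference is at most $\E\max_{a\in\cA_t}X_a$, where $X_a=x_a^\top(\tilde\theta_\tau-\theta_\tau)$.

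Given $\mathcal F_{n-1}$, the next increment of $x_a^\top(\tilde\theta-\theta)$ is $\cN(0,x_a^\top D_nx_a)$. By Lemma~\ref{lem:main}, these variances sum to at most $V=16\log(eNb)/\lambda$ on every run. The exponential martingale gives $\E e^{rX_a}\le e^{r^2V/2}$ for all real $r$. Therefore $\E\max_{a\in\cA_t}X_a\le\sqrt{2V\log|\cA_t|}$. Substitute $\lambda=Q/(424\ell)$, use $\sqrt{32\cdot424}<117$, and sum over $t$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
\begin{proof}
Given $\pi$, run ArmSim, but carry out each arm question by recommending that arm in a round of its own. Stop after $T$ rounds. This agent asks no questions.

At most $Qb$ rounds are spent on questions. Each has regret at most $\max_a\mu_a-\min_a\mu_a$, whose expectation is at most $2\sqrt{\log N}+2\sqrt{2\log N}\le5\sqrt{\log N}$. The other rounds are an initial segment of ArmSim's recommendations, and the regret of every round is nonnegative. So the total regret is at most
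\[
R_\pi(T)+\Big(5Qb+117\,T\sqrt{\ell\log(eNb)/Q}\Big)\sqrt{\log N}.
\]
Take $Q=(T/b)^{2/3}(\ell\log(eNb))^{1/3}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
\begin{proof}
We work with the instance before halving, and compare optimal expected total rewards, whose difference is $\Val$. Asymptotic notation refers to $T\to\infty$, uniformly in $b$. We have $\beta=(1+o(1))\sqrt{2L}$, $2\le s\le\beta\le\sqrt{2L}$ and $\Delta\le L^{-4}$.

We use standard facts about a standard normal $\xi$. For $x\ge1$ and $r\ge0$, we have $\Psi(x+r)\le e^{-xr}\Psi(x)$ and $\E(\xi-x)_+\le\Psi(x)$. As $x\to\infty$, we have $\E(\xi-x)_+\sim\Psi(x)/x$, and $\Psi(x\pm r)\sim\Psi(x)$ if $xr\to0$.

\medskip\emph{Step 1: a limit game.}
In the limit game every probe has reward $-c$. The agent learns exactly those linear combinations of its noiseless arm observations in which all the $z_i$ cancel. Key-term questions are unchanged. Thus pulling a risky arm reveals its mean. Any $h$ distinct probes of a category reveal nothing, and all $2h$ of them reveal the means of all its risky arms.

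We claim that, for fixed $T$ and $c$, the optimal values with and without conversation converge to those of the limit game as $\delta\to0$. Fix a sequence of pulls and questions, and divide the probe observations by $\delta^2$. The posterior variance of a linear function $f$ of $(y_{ij})$ is the least mean squared error of a linear estimate. It has the form
\[
\min_\phi\Big\{\operatorname{Var}(f-\phi^\top o)+\delta^{-2}\|A\phi\|^2+n_\delta(\phi)\Big\},\qquad0\le n_\delta(\phi)\le\delta^2\|\phi\|^2 .
\]
Here $o$ consists of the observations with the $z$-terms and the reward noise removed, $A\phi/\delta$ is the coefficient vector of $(z_i)$, and $n_\delta$ comes from the reward noise. This is a quadratic penalty in finite dimension, so the minimum converges to $\min_{A\phi=0}\operatorname{Var}(f-\phi^\top o)$. That is the posterior variance in the limit game. The variances of the probe means tend to zero. Hence the posterior covariance of $(\mu_a)$ converges for every fixed sequence.

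In either game, an observation moves the posterior mean of $(\mu_a)$ by $k\xi$, where $\xi$ is a fresh standard normal and $kk^\top$ is the decrease in covariance. A policy can be regarded as a function of the past $\xi$'s. Its value is then Lipschitz in the finitely many vectors $k$, uniformly over policies. These vectors converge after a choice of signs, which proves the claim. From now on we work in the limit game.

\medskip\emph{Step 2: one category with a known offset.}
Consider the safe arm and a single category. Drop the index $i$, and suppose the agent knows that $\omega=u$. The risky means are then independent $\cN(-\beta+\Delta u,1)$. Call a risky arm \emph{lucky} if its mean is positive, and let $Y=\max_j(\mu_j)_+$. Uniformly over $|u|\le L$,
\begin{equation}\label{eq:tails}
\rho:=\Pb(\mu_j>0)\sim\frac1T,\qquad\epsilon(u):=\E(\mu_j)_+\sim\frac1{T\beta},\qquad\E(\mu_j-1)_+=O\Big(\frac{e^{-\beta}}T\Big).
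\end{equation}
Since $h\epsilon(u)(1-h\rho)\le\E Y\le h\epsilon(u)$, it follows that $1/(6\beta)<\E Y<1/\beta$.

A \emph{design} $\cD=(S,P,t)$ records the set $S$ of risky arms and the set $P$ of probes pulled in the first $t$ rounds. We consider only designs with $|P|\le h$. Let $U(\cD,u)\ge0$ be the optimal expected reward in the remaining rounds when the arms in $S$ may not be pulled again.

This number does not depend on the observed values. Indeed, only $(y_j)_{j\in S}$ is known, the other coordinates are independent of it, and it can be subtracted from every later observation. Pulling an arm of $S$ again gives no information. So if no arm in $S$ is lucky, forbidding these arms costs nothing. Define
\[
F(\cD,u)=U(\cD,u)-(\beta-\Delta u)|S|-c|P| .
\]
An agent starting afresh can pull each arm of $S\cup P$ once, play safe until round $t$, and then continue optimally. Hence, with $\emptyset$ denoting the initial design,
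\begin{equation}\label{eq:fresh}
F(\cD,u)\le U(\emptyset,u).
\end{equation}

We also use \emph{translation}. A continuation designed for offset $u$ can be run at offset $u'$ by subtracting $\Delta(u'-u)$ from each $y_j$. Its value changes by $\Delta(u'-u)\kappa$, where $\kappa\in[0,T]$ is its expected number of risky pulls.

Call $(\cD,u)$ \emph{active} if some optimal continuation starts with an arm other than the safe one. This is the case whenever $U(\cD,u)>0$, because initial safe pulls can be postponed.

\smallskip\noindent\emph{Claim.} If $0<c\le1$, $|u|\le L$ and $(\cD,u)$ is active, then some optimal continuation satisfies
\begin{equation}\label{eq:commit}
F(\cD,u)\le\min\big\{T\,\E Y,\ \kappa+O(Te^{-\beta})\big\}-ch/2 .
\end{equation}

To prove this, start with the optimal non-safe pull. As long as no new lucky arm has appeared and fewer than $h$ distinct probes have been pulled, an optimal action can be chosen from the current design alone. So there is an optimal continuation that follows a fixed sequence until one of these events occurs or time runs out.

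Suppose this sequence never reaches $h$ distinct probes, counting those in $P$. Charge all reward earned after a lucky arm is found to the step that found it. Conditional on reaching it, a step that pulls a new risky arm contributes at most
\[
-\beta+\Delta u+T\big(\epsilon(u)+\rho\,\E Y\big)<0 .
\]
A probe contributes $-c$, and a safe pull contributes $0$. The first step is not safe, so the value is negative. This contradicts $U\ge0$.

Hence the sequence reaches $h$ probes. With probability at least $1-h\rho\ge1/2$ no new arm is lucky, so the expected cost of probes, including those in $P$, is at least $ch/2$. The expected reward from risky pulls is at most $T\,\E Y$. Since $\mu_j\le1+(\mu_j-1)_+$, it is also at most $\kappa+Th\,\E(\mu_j-1)_+$. With~\eqref{eq:tails}, this proves the claim.

\medskip\emph{Step 3: choosing the probe cost.}
Let $\Gamma(c)$ be the best value at offset $s$ among policies whose first pull is not safe. It is continuous in $c$, and $U(\emptyset,s)=\max\{0,\Gamma(c)\}$.

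At $c=1/(6\beta)$, pulling all probes and then the best arm earns at least $\frac T2(\E Y-c)>0$. At $c=1$ we have $\Gamma(c)<0$, since otherwise $(\emptyset,s)$ is active and~\eqref{eq:commit} gives $0\le T/\beta-h/2$. Fix $c\in(1/(6\beta),1)$ with $\Gamma(c)=0$. Then $U(\emptyset,s)=0$ and $(\emptyset,s)$ is active.

For this $c$ we have $ch/2\ge T/(50\beta)$. So~\eqref{eq:commit} shows that an active pair with $|u|\le L$ and $F(\cD,u)\ge-\Delta T$ has an optimal continuation with $\kappa\ge T/L$. Apply this to $(\emptyset,s)$. Translating from $s$ to $u$, and from $u$ to $s$, gives for all real $u$
\begin{equation}\label{eq:kink}
\frac{\Delta T}L\,(u-s)_+\le U(\emptyset,u)\le\Delta T\,(u-s)_+ .
\end{equation}

Put $m=\lfloor\Delta T/(bL)\rfloor=\lfloor(T/b)^{2/3}/L^2\rfloor$. Then $m\to\infty$, $m\le\Delta T/L\le ch$, and $\Delta^2m\le L^{-4}$. Call a design \emph{costly} if $|S|=m$ or $|P|=h$. We claim that
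\begin{equation}\label{eq:waste}
F(\cD,u)\le-m\qquad\text{for costly }\cD\text{ and }-L\le u\le0 .
\end{equation}
If $U(\cD,u)=0$, then $F(\cD,u)\le-\min\{\beta m,ch\}\le-m$. If $F(\cD,u)<-\Delta T$, there is nothing to prove. In the remaining case some optimal continuation has $\kappa\ge T/L$. Translate it to $s$ and use~\eqref{eq:fresh}:
\[
0\ge F(\cD,s)\ge F(\cD,u)+\Delta(s-u)T/L\ge F(\cD,u)+m .
\]

\medskip\emph{Step 4: without conversation the optimal reward is $o(1)$.}
First take one category, now with $\omega\sim\cN(0,1)$ unknown, and fix any policy. Let $\cD=(S,P,\tau)$ be its first costly design, or its final design if none is costly.

Split the total reward into three parts: the first pulls of arms in $S\cup P$; the repeated pulls of arms in $S$; and the pulls after round $\tau$ of arms outside $S$. Every other pull has nonpositive reward. The second part is at most $T\sum_{j\in S}(\mu_j)_+$. Given $\omega$ and the history up to $\tau$, the third has expectation at most $U(\cD,\omega)$. Given $\omega$, the means of successively pulled new risky arms are i.i.d. By Wald's identity, the expected reward is therefore at most
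\begin{equation}\label{eq:wald}
\E\big[F(\cD,\omega)+T\epsilon(\omega)|S|\big].
\end{equation}

The terms in~\eqref{eq:wald} have second moments polynomial in $T$. So an event of probability $O(Te^{-L^2/2})$ contributes $o(1/T)$, and we call it negligible. The event $|\omega|>L$ is negligible, and outside it $T\epsilon(\omega)\le1/4$. It remains to bound $\E[F(\cD,\omega)+|S|/4]$.

If $\cD$ is not costly, then $\tau=T$ and $U(\cD,\omega)=0$. In this case $F(\cD,\omega)+|S|/4\le0$ whenever $|\omega|\le L$.

Now suppose that $\cD$ is costly. Up to round $\tau$ the probes reveal nothing. After $k\le m$ risky arms, the posterior of $\omega$ is $\cN(\hat\omega_k,(1+k\Delta^2)^{-1})$. If we extend the sequence of revealed means to length $m$, each $\hat\omega_k$ is a centered normal with variance at most $k\Delta^2\le L^{-4}$. So the event $\max_{k\le m}|\hat\omega_k|>1/L$ is negligible. For a history $\mathcal H$ at round $\tau$ with $|\hat\omega_{|S|}|\le1/L$,
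\[
\Pb(-L\le\omega\le0\mid\mathcal H)\ge\frac13,\qquad\E[(\omega-s)_+\mid\mathcal H]\le\Psi(s-1/L)\le\frac2{bL^2}.
\]
Use~\eqref{eq:waste} for $\omega\in[-L,0]$, and~\eqref{eq:fresh} with~\eqref{eq:kink} for other $\omega$. Since $|S|\le m$,
\[
\E\big[F(\cD,\omega)+|S|/4\mid\mathcal H\big]\le\frac{2\Delta T}{bL^2}-\frac m3+\frac m4\le\frac{2(m+1)}L-\frac m{12}<0 .
\]
Thus every policy earns at most $o(1/T)$ from one category.

The categories are independent. Seen from category $i$, an agent for the full game is a randomized one-category policy, with pulls elsewhere counted as safe pulls. So its total expected reward is at most $b\cdot o(1/T)=o(1)$.

\medskip\emph{Step 5: the reward with conversation.}
In round $i\le b$, ask key-term $i$ and play safe. The answer measures $\bar y_i=h^{-1}\sum_jy_{ij}$ with noise variance $4/T^2\le1/h$. Write the posterior of $\bar y_i$ as $\cN(\Delta\hat u_i,v)$, so that $v\le1/h$. The $\hat u_i$ are independent centered normals with variance $(\Delta^2+1/h-v)/\Delta^2\ge1$.

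Choose the category $i$ with the largest $\hat u_i$, and draw $\zeta\sim\cN(0,1/h-v)$ independently. The vector $(y_{ij}-\bar y_i)_j$ is independent of $\bar y_i$ and of all the answers. Hence, given the answers, the variables $y_{ij}+\zeta$ are i.i.d.\ $\cN(\Delta\hat u_i,1)$. Run the policy that attains $U(\emptyset,\hat u_i)$ on these shifted variables, and omit its last $b$ rounds.

The shift costs at most $T\,\E|\zeta|\le3\sqrt T$. The omitted rounds cost at most $b\,\E\max_{i,j}(\mu_{ij})_+\le bL$. Since $\Psi(s+1/L)\sim1/(bL^2)$, we have $\Pb(\max_i\hat u_i\ge s+1/L)\ge(1-o(1))/L^2$. By~\eqref{eq:kink}, the expected reward is at least
\[
(1-o(1))\frac{\Delta T}{L^4}-3\sqrt T-bL=(1-o(1))\frac{b^{1/3}T^{2/3}}{L^5},
\]
where we used $b\le T/L^{10}$.

Combine Steps 4 and 5, choose $\delta$ small by Step 1, and halve all rewards and answers. The resulting instance has $N=3hb+1\le T^2$, $\|x_a\|\le1$, $|\mu_a^0|\le\beta/2\le\sqrt{\log N}$ and $\tilde\sigma=1/T$. Its value of conversation is at least $b^{1/3}T^{2/3}/(3L^5)$.
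\end{proof}

\begin{thebibliography}{99}
\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NIPS}, 2011.
\bibitem{crem} L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129, 2018.
\bibitem{ahk} S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.
\bibitem{bss} J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{STOC}, 2009.
\bibitem{bm} G. R. Blakley and C. Meadows. Security of ramp schemes. \emph{CRYPTO}, 1984.
\bibitem{christ} K. Christakopoulou, F. Radlinski, and K. Hofmann. Towards conversational recommender systems. \emph{KDD}, 2016.
\bibitem{cmp} M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. \emph{APPROX}, 2016.
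\bibitem{degenne} R. Degenne, E. Garcelon, and V. Perchet. Bandits with side observations: bounded vs.\ logarithmic regret. \emph{UAI}, 2018.
\bibitem{gittins} J. C. Gittins. Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society B}, 41, 1979.
\bibitem{gw} M. Gunasingam and T.-K. L. Wong. Adapted optimal transport between Gaussian processes in discrete time. arXiv:2404.06625, 2024.
\bibitem{hou} Y. Hou, Z. Zhong, and V. Y. F. Tan. On the benefits of free exploration for regret minimization in multi-armed bandits. arXiv:2605.25789, 2026.
\bibitem{ku} D. Krieg and M. Ullrich. Function values are enough for $L_2$-approximation. \emph{Foundations of Computational Mathematics}, 21, 2021.
\bibitem{li} L. Li, W. Chu, J. Langford, and R. E. Schapire. A contextual-bandit approach to personalized news article recommendation. \emph{WWW}, 2010.
\bibitem{clisk} M. Liu, Z. Li, X. Dai, and J. C. S. Lui. Leveraging the power of conversations: optimal key term selection in conversational contextual bandits. \emph{KDD}, 2025. arXiv:2505.21393.
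\bibitem{nw} E. Novak and H. Wo\'zniakowski. On the power of function values for the approximation problem in various settings. arXiv:1011.3682, 2010.
\bibitem{rs} R. Radner and J. E. Stiglitz. A nonconcavity in the value of information. In \emph{Bayesian Models in Economic Theory}, 1984.
\bibitem{shamir} A. Shamir. How to share a secret. \emph{Communications of the ACM}, 22, 1979.
\bibitem{wang} Z. Wang, X. Liu, S. Li, and J. C. S. Lui. Efficient explorative key-term selection strategies for conversational contextual bandits. \emph{AAAI}, 2023. arXiv:2303.00315.
\bibitem{gpoo} M. Zhang, R. Tsuchida, and C. S. Ong. Gaussian process bandits with aggregated feedback. \emph{AAAI}, 2022. arXiv:2112.13029.
\bibitem{conucb} X. Zhang, H. Xie, H. Li, and J. C. S. Lui. Conversational contextual bandit: algorithm and application. \emph{WWW}, 2020. arXiv:1906.01219.
\bibitem{zuo} J. Zuo et al. Hierarchical conversational preference elicitation with bandit feedback. arXiv:2209.06129, 2022.
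\end{thebibliography}

\end{document}
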